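# NuMuon's Lag: Sharp Tracking Bounds for Rank-Scheduled Orthogonalized Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

NuMuon admits every update with spectral norm at most $1$ and nuclear norm at most $k$, yet it only ever takes steps of rank $k$. We ask whether these steps can follow an arbitrary full-rank trajectory that obeys the same two budgets. They can, over an unlimited horizon. For matrices with $q>k$ singular values, the worst-case spectral distance, or *lag*, is exactly $H_k+H_{q-k}-1$, where $H_n$ is the $n$-th harmonic number. No online rule with the same rank and spectral limits does better.

The lag depends strongly on the rank schedule. Raising the rank adds no lag beyond that of the worst rank visited, while annealing it from $q$ to $1$ gives lag $(1+o(1))\ln^2 q$. Free switching within a set $K$ of ranks below $q$ gives exactly $\sum_{j<q}1/(1+\operatorname{dist}(j,K))$. On diagonal matrices, our results determine the exact values of the multi-processor and variable-processor cup games of scheduling theory.

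## 1 Introduction

Muon (Jordan et al., 2024) trains a weight matrix by stepping along the polar factor of its momentum. NuMuon (Dolatabadi et al., 2026) adds a nuclear-norm budget to obtain more compressible models. Its admissible updates form a convex set containing matrices of every rank, but its linear minimization oracle (LMO) returns only extreme points, which have rank $k$. In practice, a scheduler lowers $k$ during training.

This raises a question about whole trajectories. *If a target may move anywhere within NuMuon's budgets at each step, how far behind can NuMuon fall, and does the rank schedule matter?* The follower has no speed advantage, so even a finite answer is not evident.

We answer the question by finding a region of spectra that NuMuon cannot leave. Its boundary is a profile whose $j$-th gap is $1/(1+|j-k|)$. We then show that a target can force this profile against any follower. Our contributions are as follows:

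- We compute the exact lag for every fixed rank $k<q$ and every set of such ranks. The lower bounds hold against all online rules, including those that ignore the singular basis of the error.
- We compute the lag of increasing schedules exactly, and that of rank annealing up to a factor $1+o(1)$.
- We deduce that the $p$-processor cup game on $n>p$ cups has value $H_p+H_{n-p}-1$. The best general bounds known to us were $O(\log n)$ and $\Omega(\log(n-p))$ (Kuszmaul, 2020). The variable-processor game has value $n-1$.
- We give upper bounds with weight decay and, for slightly slower targets, with momentum and bounded noise.

## 2 Background

All matrices are real and of size $d_{\rm out}\times d_{\rm in}$, with $q=\min(d_{\rm out},d_{\rm in})\ge2$. The *spectrum* $\sigma(X)\in\mathbb R^q$ lists the singular values in nonincreasing order. We write $\operatorname{diag}(x)$ for a diagonal matrix of the appropriate shape, and $H_n=\sum_{i\le n}1/i$.

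**The NuMuon Oracle.** With the spectral radius normalized to one, NuMuon's update set is
$$\mathcal W_k=\{A:\|A\|_2\le1,\ \|A\|_*\le k\}.$$
The maximum of $\langle M,A\rangle$ over $\mathcal W_k$ is attained at $\operatorname{Ortho}_k(M)=U_kV_k^\top$, built from the top $k$ singular pairs of $M$ (Dolatabadi et al., 2026). We allow ties to be broken arbitrarily.

**Weak Majorization.** Put $S_j(x)=x_1+\dots+x_j$, with $S_0=0$. For nonincreasing vectors, $x\prec_w z$ means that $S_j(x)\le S_j(z)$ for all $j$. The Ky Fan norm satisfies
$$S_j(\sigma(X))=\max_{A\in\mathcal W_j}\langle X,A\rangle .$$
If $\sigma(X)\prec_w z$ with $z\ge0$, then $X$ is no larger than $\operatorname{diag}(z)$ in every unitarily invariant norm (Bhatia, 1997).

**Cup Games.** The $p$-processor cup game starts with $n$ empty cups. In each round, a filler distributes up to $p$ units of water, at most one per cup. An emptier then removes up to one unit from each of $p$ cups. The *backlog* is the greatest height at the end of a round. The *value* is the least bound on the backlog that the emptier can guarantee forever. In the variable-processor game, the filler chooses $p$ in each round.

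## 3 Our Method

We first define the tracking problem, then give the invariant and the sharp bounds, and finally discuss weight decay and momentum. Complete proofs are in Appendix A.

### 3.1 Motivation

Fix a rank schedule $k_1,\dots,k_T$. A target and a follower start together and move by
$$X_t=X_{t-1}+A_t,\qquad W_t=W_{t-1}+O_t,$$
where the drift $A_t\in\mathcal W_{k_t}$ is arbitrary. An *online rule* knows the schedule and chooses $O_t$ as a function of $A_1,\dots,A_t$, subject to $\operatorname{rank}O_t\le k_t$ and $\|O_t\|_2\le1$. With $E_t=X_t-W_t$, its **lag** is the supremum of $\max_t\|E_t\|_2$ over all drifts. NuMuon's rule is
$$O_t=\operatorname{Ortho}_{k_t}(E_{t-1}+A_t).\tag{1}$$

Rule (1) is momentum-free NuMuon on the moving loss $\frac12\|W-X_t\|_F^2$. It is also NuMuon's oracle used with error feedback to compress another optimizer's steps. For example, an average of several workers' NuMuon steps may have full rank, but it lies in $\mathcal W_k$ whatever their losses, momenta or approximate singular subspaces. So does a Muon step multiplied by $k/q$. The lag measures, in units of the learning rate, how closely rank-$k$ messages reproduce the accumulated steps.

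The usual LMO argument gives only $\|E_t\|_F^2\le\|E_{t-1}\|_F^2+k_t$, which permits unbounded growth. We instead control all Ky Fan norms together.

### 3.2 Harmonic Barriers

Write $g_k(j)=1/(1+|j-k|)$.

**Definition 3.1.** For $k<q$, a vector $z\in\mathbb R^q$ is a *$k$-barrier* if $z_q\ge0$ and $z_j-z_{j+1}\ge g_k(j)$ for $1\le j<q$. A *$q$-barrier* is a nonincreasing vector with $z_q\ge1$.

> **Proposition 3.2.** Let $z$ be a $k$-barrier, let $\sigma(E)\prec_w z$, and let $Y=E+A$ with $A\in\mathcal W_k$. Then $\sigma(Y-\operatorname{Ortho}_k(Y))\prec_w z$.

*Proof sketch.* Consider the most violated inequality, at index $j$. A violation requires the singular values between $j$ and $k$ to lie within one unit of each other. Maximality of the violation requires them to be more spread out than the barrier. The harmonic gaps make these requirements incompatible. See Appendix A.1.

At full rank, the barrier $(1,\dots,1)$ shows that Muon has lag at most $1$.

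### 3.3 Lag Analysis

For a nonempty set $K\subseteq\{1,\dots,q-1\}$, define
$$z^K_i=\sum_{j=i}^{q-1}\frac1{1+\operatorname{dist}(j,K)},\qquad \Lambda(K)=z_1^K.$$
For a single rank,
$$\Lambda(k):=\Lambda(\{k\})=H_k+H_{q-k}-1.$$

> **Theorem 3.3 (Exact Lag).**
>
> (a) On every schedule with values in $K$, rule (1) satisfies $\sigma(E_t)\prec_w z^K$ for all $t$. In particular, its lag is at most $\Lambda(K)$.
>
> (b) For every $\varepsilon>0$ there are $N,n$ with the following property. If a schedule runs $N$ times through $K$ in increasing order, holding each rank for at least $n$ steps, then every online rule has lag at least $\Lambda(K)-\varepsilon$.

*Proof sketch.* The vector $z^K$ is a barrier for every $k\in K$, which gives (a). For (b), we show that the target can open a unit gap at any position $j$ without reducing the Ky Fan norms whose indices lie outside the interval between $j$ and $k$. Opening gaps in a suitable order builds up $z^K$. See Appendices A.3 and A.4.

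The fixed-rank lag is symmetric under $k\leftrightarrow q-k$. Removing just one direction from Muon raises the lag from at most $1$ to $H_{q-1}$, the same as keeping only one direction.

> **Theorem 3.4 (Monotone Schedules).**
>
> (a) On a nondecreasing schedule with ranks below $q$, rule (1) has lag at most $\max_t\Lambda(k_t)$. As the holding times of the ranks tend to infinity, the optimal lag tends to this bound.
>
> (b) Let $1\le k<q$. On a nonincreasing schedule with ranks in $[k,q]$, rule (1) has lag at most
> $$B_k=H_k+H_{q-k}+H_q^2-H_k^2 .$$
> Conversely, suppose $q\ge16$ and the schedule holds each of $q,q-1,\dots,k$ for sufficiently many steps. Then every online rule has lag at least
> $$\Big(1-C\,\frac{\ln\ln q}{\ln q}\Big)B_k,$$
> where $C$ is an absolute constant.

*Proof sketch.* For the upper bounds, we construct a chain of barriers, each weakly majorizing the previous one. For annealing, each rank reduction lets the target concentrate the error it has already accumulated into fewer directions. These gains sum to approximately $H_q^2-H_k^2$. See Appendices A.2 and A.4.

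The table lists the resulting worst-case lags for $q$ divisible by $4$. Its fourth row uses the endpoints chosen by Dolatabadi et al.

| Rank schedule | Worst-case lag |
|---|---|
| Fixed at $1$ or $q-1$ | $H_{q-1}$ |
| Fixed at $q/4$ | $2\ln q+O(1)$ |
| Increasing from $1$ to $q-1$ | $2\ln q+O(1)$ |
| Decreasing from $q$ to $q/4$ | $(2+2\ln4+o(1))\ln q$ |
| Decreasing from $q$ to $1$ | $(1+o(1))\ln^2q$ |
| Free switching in $[q/4,\,q-1]$ | $3q/4+H_{q/4}-1$ |

> **Corollary 3.5 (Cup Games).** The cup game on $q$ cups in which the filler may choose any $p\in K$ in each round has value $\Lambda(K)$. In particular, the $p$-processor game with $p<q$ has value $H_p+H_{q-p}-1$, and the variable-processor game has value $q-1$.

### 3.4 Practical Considerations

**Weight Decay and Learning Rates.** Let $k_t\in K$, $0<\gamma_t\le\gamma$ and $\lambda_t\in[0,1]$. From arbitrary initial matrices, consider
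$$X_t=(1-\lambda_t)X_{t-1}+\gamma_tA_t,$$
$$W_t=(1-\lambda_t)W_{t-1}+\gamma_t\operatorname{Ortho}_{k_t}\big(X_t-(1-\lambda_t)W_{t-1}\big).$$
Put $c_t=\|E_0\|_2\prod_{s\le t}(1-\lambda_s)$. The vector $(\gamma z^K+c_t\mathbf 1)/\gamma_t$ is a $k_t$-barrier. Applying Proposition 3.2 to $(1-\lambda_t)E_{t-1}/\gamma_t$ gives, by induction, $\sigma(E_t)\prec_w\gamma z^K+c_t\mathbf 1$. Hence
$$\|X_t-W_t\|_2\le c_t+\gamma\Lambda(K).$$

**Momentum and Noise.** Our exact results concern targets that may use the entire budget. With some slack, a logarithmic bound holds on every schedule, even with momentum.

> **Proposition 3.6.** Let $0<\varepsilon\le1$, $A_t\in(1-\varepsilon)\mathcal W_{k_t}$ and $\|N_t\|_2\le\nu$. For $\beta\in[0,1)$ and $E_0=M_0=0$, replace (1) by
> $$M_t=\beta M_{t-1}+(1-\beta)(E_{t-1}+A_t+N_t),\qquad O_t=\operatorname{Ortho}_{k_t}(M_t).$$
> Then, on every schedule,
> $$\|E_t\|_2\le\frac8\varepsilon\Big(\nu+\frac{1+\beta}{1-\beta}\Big)\ln(8q).$$

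## 4 Related Work

Our question connects spectral optimizers, error feedback and processor scheduling.

**Low-Rank Spectral Optimizers.** Pethick et al. (2025) develop the LMO view of Muon. Truncated orthogonalized steps appear in Dion (Ahn et al., 2025) and in the Ky Fan framework of Kravatskiy et al. (2025). Dolatabadi et al. (2026) prove a stationarity bound for NuMuon at fixed rank, show that Frank–Wolfe iterates approach its feasible set, and compare schedules experimentally. We study the distance to a prescribed moving point and its dependence on the schedule.

**Error Feedback and Greedy Tracking.** Standard analyses of error feedback assume a contractive compressor (Karimireddy et al., 2019), which the scale-invariant map $\operatorname{Ortho}_k$ is not. Rule (1) is closer to herding (Welling, 2009) and error diffusion. R. Adler et al. (2005) prove that greedy error diffusion has bounded error on every polytope, but $\mathcal W_k$ is not a polytope.

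**Cup Games.** Harmonic bounds for one processor are classical (Dietz and Sleator, 1987; M. Adler et al., 2003). The closest work is Kuszmaul (2020), whose $O(\log n)$ proof already uses harmonic estimates on both sides of position $p$. His lower bound keeps some cups continually supplied, a device we also use.

Kuszmaul and Westover (2021) show that the variable-processor value is $\Theta(n)$, with upper bound $2n-1$. Their amplification argument is the model for our annealing recursion. Kuszmaul and Narayanan (2022) force backlog $n/2$, determine the dependence on the horizon up to constants, and use majorization to compare states. They also prove that greedy emptying is optimal, without computing the value. Their $O(\varepsilon^{-1}\log n)$ bound under resource augmentation is the scalar, momentum-free precursor of Proposition 3.6.

To our knowledge, the exact multi-processor values, the formula for a set of ranks and the monotone-schedule bounds are new even for cups. Our matrix lower bounds need an additional argument, because a rank-$k$ step can change more than $k$ singular values.

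## 5 Conclusion and Future Work

Rank-$k$ orthogonalized steps follow every trajectory allowed by NuMuon's budgets, and NuMuon's oracle achieves the best possible lag. The order in which ranks are visited matters: an upward sweep has logarithmic lag, a downward sweep can have squared-logarithmic lag, and repeated sweeps can have linear lag.

These are worst-case tracking results and do not predict training loss. Our lower bounds use compactness and do not quantify the required holding times. Determining those times, and treating momentum without slack, remain open.

## A Proofs

Write $\bar x_{a:b}$ for the mean of $x_a,\dots,x_b$. We use three standard facts (Bhatia, 1997):

- **Weyl:** $|\sigma_i(X)-\sigma_i(Y)|\le\|X-Y\|_2$.
- **Horn:** $S_k(\sigma(X_1\cdots X_m))\le\sum_{i\le k}\prod_h\sigma_i(X_h)$.
- **Interlacing:** if $y\in\mathbb R^N$ is nonincreasing, the ordered eigenvalues of $\operatorname{diag}(y)-pp^\top$ satisfy $y_i\ge\lambda_i\ge y_{i+1}$ for $i<N$.

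### A.1 Barrier Invariance

For a $k$-barrier with $k<q$, summation by parts gives
$$\bar z_{k:j}-z_{j+1}=\frac{\sum_{i=k}^j(i-k+1)(z_i-z_{i+1})}{j-k+1}\ge1\qquad(k\le j<q),\tag{2}$$
$$z_j-\bar z_{j+1:k+1}=\frac{\sum_{i=j}^k(k-i+1)(z_i-z_{i+1})}{k-j+1}\ge1\qquad(j\le k).\tag{3}$$
Both are equalities when the gaps involved equal $g_k$.

**Proof of Proposition 3.2.** Let $y=\sigma(Y)$. The triangle inequality for Ky Fan norms gives
$$S_j(y)\le S_j(z)+\min(j,k).\tag{4}$$
The new spectrum $x$ is the nonincreasing rearrangement of $v$, where $v_i=|y_i-1|$ for $i\le k$ and $v_i=y_i$ for $i>k$.

Suppose $\max_j(S_j(x)-S_j(z))>0$, and let $j$ be the smallest maximizer. Then
$$\bar x_{a:j}>\bar z_{a:j}\quad(a\le j),\qquad \bar x_{j+1:b}\le\bar z_{j+1:b}\quad(j<b\le q).\tag{5}$$

*Case 1: $j<k$ or $k=q$.* Here $x_j>z_j\ge1$. Choose $j$ indices carrying the largest entries of $v$. These entries exceed $1$, so $v_i=y_i-1$ at every chosen index $i\le k$.

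If all chosen indices are at most $k$, then $S_j(x)\le S_j(y)-j\le S_j(z)$, a contradiction. Otherwise $k<q$ and $y_{k+1}\ge x_j$. Then $v_1,\dots,v_{k+1}\ge x_j-1$, so $x_j-\bar x_{j+1:k+1}\le1$. This contradicts (3) and (5).

*Case 2: $k<q$, $j\ge k$ and $\theta:=y_k\ge1$.* If $j=q$ or $y_{j+1}\le\theta-1$, the first $j$ entries of $v$ are its largest. Then $S_j(x)=S_j(y)-k\le S_j(z)$, a contradiction.

Otherwise $v_1,\dots,v_{j+1}\ge\theta-1$, while $v_k,\dots,v_q\le\theta$. Thus $x_{j+1}\ge\theta-1$ and $x_k\le\theta$. This gives $\bar x_{k:j}-x_{j+1}\le1$, contradicting (2) and (5).

*Case 3: $k<q$, $j\ge k$ and $\theta<1$.* Now $v_k,\dots,v_q\le1$, so $x_k\le1$. If $j<q$, then (2) gives $\bar x_{k:j}\le1\le\bar z_{k:j}$. If $j=q$, then (2) at index $q-1$ gives
$$\sum_{i\ge k}x_i\le\sum_{i\ge k}v_i\le1-\theta+(q-k)\theta\le q-k\le\sum_{i\ge k}z_i.$$
Both conclusions contradict (5). ∎

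### A.2 Upper Bounds

Theorem 3.3(a) follows by induction from $E_0=0$, since $z^K$ is a barrier for each $k\in K$.

For Theorem 3.4, define
$$z^{k,b}_i=b-\sum_{j=1}^{i-1}g_k(j).$$
For $k<q$, this is a $k$-barrier whenever $b\ge\Lambda(k)$. It suffices to assign barriers to the ranks so that they increase in the order $\prec_w$ along the schedule.

**Nondecreasing schedules.** At rank $k$, let $b$ be the largest value of $\Lambda$ encountered so far. Let $k'>k$ be the next rank, with running maximum $b'$, and put $d=z^{k',b'}-z^{k,b}$.

The increments $d_{i+1}-d_i=g_k(i)-g_{k'}(i)$ are first nonnegative and then nonpositive. The minimum of $d$ is therefore attained at an endpoint. We have
$$d_1=b'-b\ge0,\qquad d_q=(b'-\Lambda(k'))-(b-\Lambda(k)).$$
If $b=\Lambda(k)$, then $d_q\ge0$. Otherwise an earlier rank had a larger value of $\Lambda$. Concavity of $\Lambda$ then gives $\Lambda(k')\le\Lambda(k)$, and again $d_q\ge0$. Hence $d\ge0$.

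**Nonincreasing schedules.** Use $z^{k,B_k}$ at each rank $k<q$. Its last entry is at least $1$, so $z^{q-1,B_{q-1}}$ also serves at rank $q$.

For $2\le k<q$, the identity $g_{k-1}(i)=g_k(i+1)$ yields
$$S_j(z^{k-1,B_{k-1}})-S_j(z^{k,B_k})=j\Big(B_{k-1}-B_k+\frac1k\Big)-\sum_{i\le j}g_k(i).\tag{6}$$
The bracket equals
$$\frac1{q-k+1}+H_k^2-H_{k-1}^2\ \ge\ \frac{2H_k-1}{k}.$$
For $j\le k$, the last sum in (6) has increasing terms, so it is at most $jH_k/k$. For $j>k$, it equals
$$H_k+H_{j-k+1}-1\le2H_k-1+\frac{j-k}k\le j\,\frac{2H_k-1}k.$$
Thus (6) is nonnegative. ∎

### A.3 Forcing a Spectrum Against Any Rule

Call a compact set $Z$ of spectra *$k$-viable* if the following holds. For every $x\in Z$ and every $a\in[0,1]^q$ with $\sum_i a_i=k$, some matrix $O$ with $\operatorname{rank}O\le k$ and $\|O\|_2\le1$ satisfies
$$\sigma(\operatorname{diag}(x+a)-O)\in Z.$$

**Lemma A.1 (Long Phases).** Fix ranks $\kappa_1,\dots,\kappa_m$ and a number $B$. Suppose that for every $n$, some online rule has lag at most $B$ on some schedule holding these ranks in turn for at least $n$ steps each. Then there are nonempty sets $Z_1,\dots,Z_m\subseteq[0,B]^q$ such that $Z_i$ is $\kappa_i$-viable. Moreover, for $i<m$, each element of $Z_i$ is weakly majorized by an element of $Z_{i+1}$.

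*Proof.* Fix a schedule and rule for each $n$. Let $R_i^h$ consist of the spectra reached under some drift, for some $n\ge h$, at a time when the next $h$ steps belong to phase $i$. These sets are nonempty, bounded and decreasing in $h$. Put $Z_i=\bigcap_h\overline{R_i^h}$.

Given $x\in Z_i$, choose $x^h\in R_i^{h+1}$ tending to $x$. Let $U\operatorname{diag}(x^h)V^\top$ be a full SVD of the corresponding error, and apply the drift $U\operatorname{diag}(a)V^\top$. In this basis, the response $O^h$ satisfies
$$\sigma(\operatorname{diag}(x^h+a)-O^h)\in R_i^h.$$
Admissible responses form a compact set, so a convergent subsequence proves viability.

For the last claim, start from $x^h$ and use $a=(1,\dots,1,0,\dots,0)$, in the current singular basis, until phase $i$ ends. Each drift raises $S_j$ by $\min(j,\kappa_i)$, and each response lowers it by at most that amount. We reach an element of $R_{i+1}^h$ that weakly majorizes $x^h$. Pass to a convergent subsequence. ∎

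**Lemma A.2 (Opening a Gap).** Let $Z$ be $k$-viable, let $1\le j,k<q$, and put $J=[\min(j,k),\max(j,k)]$. For each $x\in Z$, there is $x'\in Z$ such that
$$x'_j-x'_{j+1}\ge1,\qquad S_i(x')\ge S_i(x)\quad(i\notin J).$$

*Proof.* Put $l=\min(j,k)-1$, $r=\max(j,k)+1$ and $N=r-l$. Among the $u\in Z$ satisfying $S_i(u)\ge S_i(x)$ for all $i\notin J$, let $Z^*$ be the set of maximizers of $\sum_{i\notin J}S_i(u)$. This set is nonempty and compact.

*Step 1: responses from $Z^*$ are projectors.* Take $u\in Z^*$ and an admissible $a$ with $a_i=1$ for $i\le l$ and $a_i=0$ for $i>r$. Let $O$ be a response given by viability, with resulting spectrum $u'$. Let $\Pi_i$ be the diagonal matrix with $i$ leading ones. For $i\notin J$,
$$S_i(u')\ge\langle\Pi_i,\operatorname{diag}(u+a)-O\rangle=S_i(u)+\min(i,k)-\langle\Pi_i,O\rangle\ge S_i(u).$$
Maximality forces equality throughout. Hence $u'\in Z^*$, $\langle\Pi_r,O\rangle=k$ and $\langle\Pi_l,O\rangle=l$.

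Write an SVD $O=\sum_{s\le k}\tau_sp_sv_s^\top$. The equality $\sum_s\tau_sp_s^\top\Pi_rv_s=k$ forces $\tau_s=1$ and $p_s=\Pi_rv_s$, with $v_s$ supported on the first $r$ coordinates. Thus $O$ is a rank-$k$ orthogonal projector on those coordinates, padded with zeros. Its first $l$ diagonal entries equal $1$, so
$$O=I_l\oplus P\oplus0,$$
where $P$ is an $N\times N$ orthogonal projector of rank $k-l$.

Let $w,w',b$ be the restrictions of $u,u',a$ to positions $l+1,\dots,r$, and put $Y=\operatorname{diag}(w+b)-P$. The equalities above show that $u'$ agrees with $u$ outside these positions. Hence $Y$ has singular values $w'$, and
$$\sum_iw'_i=\sum_iw_i=\operatorname{tr}Y.$$
Since $Y$ is symmetric, its eigenvalues are therefore $w'$.

*Step 2: the case $j\ge k$.* Here $P=pp^\top$ for a unit vector $p$. Choose $u\in Z^*$ with $w$ lexicographically smallest. Choose $c$ such that $\sum_i(c-w_i)_+=1$, and take $b_i=(c-w_i)_+$. Then $y=w+b$ is nonincreasing. It equals $w$ in its first $m<N$ positions and equals $c$ afterwards.

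Interlacing gives $w'_i\le w_i$ for $i\le m$, so lexicographic minimality forces equality there. It also gives $w'_i=c$ for $m<i<N$. The trace then forces $w'_N=c-1$, while $w'_{N-1}\ge c$. This is the required gap at $j=r-1$.

*Step 3: the case $j<k$.* Here $P=I_N-pp^\top$. Write $b=\mathbf 1-\tilde b$, where $\tilde b$ may be any nonnegative vector of sum one. Then
$$-Y=\operatorname{diag}(-w+\tilde b)-pp^\top.$$
Apply the argument of Step 2 to $-w$ with its coordinates reversed. It gives $w'_1-w'_2\ge1$, the required gap at $j=l+1$. ∎

**Lemma A.3 (Building a Profile).** Let $Z$ be $k$-viable and let $0\le l<k<r\le q$. Let $F_j=c+S_j(z)$, where $c\in\mathbb R$ and $z_j-z_{j+1}=g_k(j)$ for $l<j<r$. Suppose $x\in Z$ satisfies $S_l(x)\ge F_l$, and one of the following holds:

1. $S_r(x)\ge F_r$;
2. $r=q$ and $z_q=0$.

Then some $x'\in Z$ satisfies $S_j(x')\ge F_j$ for $l\le j\le r$, and $S_i(x')\ge S_i(x)$ for $i\notin(l,r)$.

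*Proof.* Among the spectra in $Z$ satisfying the last condition, choose one minimizing
$$M=\max_{l\le j\le r}D_j,\qquad D_j=F_j-S_j.$$
Suppose $M>0$. We modify this spectrum using Lemma A.2, always evaluating $D$ at the current spectrum.

After opening a gap at $j$, the spectrum satisfies the inequality in (2) or (3), while $z$ satisfies it with equality. With $n=1+|j-k|$, subtraction gives
$$D_j\le\frac{nD_{j-1}+D_{k+1}}{n+1}\quad(j<k),\qquad D_j\le\frac{D_{k-1}+nD_{j+1}}{n+1}\quad(j\ge k).\tag{7}$$

First open gaps at $l+1,\dots,k-1$, in that order. Each operation preserves the bounds at smaller indices and the bound $D_{k+1}\le M$. Starting from $D_l\le0$, inequality (7) gives $D_j<M$ for $l\le j<k$.

Next open gaps at $r-1,\dots,k$, in that order. In case 1, we have $D_r\le0$. In case 2, the first opening makes the entries at positions $k,\dots,q-1$ at least $1$. Then
$$S_q-S_{k-1}\ge q-k=F_q-F_{k-1},$$
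so $D_q\le D_{k-1}<M$. Each opening preserves the bounds below $k$ and above the opened position. In both cases, (7) therefore gives $D_j<M$ for $k\le j\le r$. This contradicts minimality. ∎

### A.4 Lower Bounds

In each proof, we assume the hypothesis of Lemma A.1 and bound $B$ from below. The finite-schedule statements follow by contraposition. Moving from one viable set to the next never decreases any $S_j$.

**Proof of Theorem 3.4(a).** In a phase whose rank $k$ maximizes $\Lambda$, apply case 2 of Lemma A.3 with $l=0$, $r=q$ and $F_j=S_j(z^{\{k\}})$. This gives $B\ge\Lambda(k)$. ∎

**Proof of Theorem 3.3(b).** Write $K=\{\kappa_1<\dots<\kappa_s\}$. Partition $\{1,\dots,q-1\}$ into consecutive integer intervals $(l_i,r_i)\ni\kappa_i$ on which $\kappa_i$ is a nearest element of $K$. Then $l_1=0$, $l_{i+1}=r_i-1$ and $r_s=q$. On the $i$-th interval, the gaps of $z^K$ equal $g_{\kappa_i}$.

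Put $D_j=S_j(z^K)-S_j(x)$. Suppose all $D_j\le M$ at the start of a cycle, where $M\ge0$, and set $\alpha_i=(1-q^{-i})M$. We claim that on entering phase $i$ we can have $D_j\le\alpha_{i-1}$ for $j\le l_i$, with $D_j\le M$ everywhere. This holds for $i=1$.

In phase $i<s$, let $\ell$ be the affine function with $\ell(l_i)=\alpha_{i-1}$ and $\ell(r_i)=M$. Apply case 1 of Lemma A.3 with $F_j=S_j(z^K)-\ell(j)$. For $l_i<j<r_i$, it gives
$$D_j\le M-\frac{M-\alpha_{i-1}}q=\alpha_i.$$
This proves the claim for the next phase.

In phase $s$, apply case 2 with $F_j=S_j(z^K)-\alpha_{s-1}$. All deficits are now at most $(1-q^{1-s})M$. Initially we may take $M=S_q(z^K)$, so after $N$ cycles,
$$B\ge\Lambda(K)-(1-q^{1-s})^NS_q(z^K).$$
Choose $N$ so that the last term is less than $\varepsilon$. ∎

**Proof of Theorem 3.4(b).** Index the viable sets by rank and put
$$\mu(p)=\max_{x\in Z_p}S_p(x)/p\le B.$$
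A vector with gaps $g_p$ satisfies $z_{p+1-i}=z_{p+1}+H_i$ and $z_{p+i}=z_p-H_i$. Also,
$$\sum_{i\le n}H_i=(n+1)H_n-n\ge n(H_n-1).$$
Case 2 of Lemma A.3, with $l=0$, therefore gives
$$\mu(p)\ge H_p+H_{q-p}-2\qquad(k\le p<q).\tag{8}$$

Now let $k\le p<r\le q$ and $m=r-p$. The same identities give
$$\bar z_{1:p}-\bar z_{p+1:r}\ge(H_p+H_m-3)_+.$$
Shift $z$ so that $\bar z_{1:r}=\mu(r)$. Carry a maximizer for $\mu(r)$ forward to $Z_p$ and apply case 1 of Lemma A.3 with $l=0$. We obtain
$$\mu(p)\ge\mu(r)+\frac mr(H_p+H_m-3)_+.\tag{9}$$

Set $\delta=1/\ln q<1/2$ and $L=\ln\ln q$. Define $r_0=q$ and $r_{i+1}=\lfloor(1-\delta)r_i\rfloor$, and let $s$ be the last index with $r_s\ge k$. Since $k>(1-\delta)r_s$ and $\delta H_q=O(1)$,
$$H_{r_s}^2-H_k^2=O(1),\qquad H_q^2-H_{r_1}^2=O(1).\tag{10}$$
If $s=0$, the fixed-rank bound gives $B\ge\Lambda(k)=B_k-O(1)$. This suffices because $B_k\ge\ln q$.

Suppose $s\ge1$. Since $q-r_1\ge\delta q$, inequality (8) gives
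$$\mu(r_1)\ge H_k+H_{q-k}-L-2.$$
For $1\le i<s$, write $r=r_i$, $p=r_{i+1}$, $m=\lceil\delta r\rceil$ and $h=H_r-H_p$. Then
$$h\le\frac m{p+1}\le1,\qquad \frac mr\ge(1-\delta)h,\qquad H_m\ge H_r-L.$$
The increment in (9) is thus at least
$$(1-\delta)h(2H_r-L-4)_+\ge(1-\delta)(H_r^2-H_p^2)-(L+4)h.$$
Summing and using (10), we find
$$B\ge(1-\delta)B_k-O\big(L(1+H_q-H_k)\big).$$
Both $1$ and $H_q-H_k$ are at most $B_k/\ln q$, which completes the proof. ∎

**Proof of Corollary 3.5.** Greedy emptying replaces each of the top $p$ heights $y_i$ by $(y_i-1)_+\le|y_i-1|$. By Proposition 3.2, it preserves weak majorization by $z^K$. A round with $p=q$ raises no cup, so allowing such rounds does not change this upper bound.

Conversely, every emptier move is a diagonal matrix of rank at most $p$ and spectral norm at most one. In Lemma A.1, restrict to nonnegative diagonal drifts and take the singular bases to be permutations. The resulting sets are still viable, so the proof of Theorem 3.3(b) applies to every emptier. Finally, $\Lambda(\{1,\dots,q-1\})=q-1$. ∎

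### A.5 Momentum and Noise

**Proof of Proposition 3.6.** Put $Y_t=E_{t-1}+A_t$ and $Y_0=0$. Then $\|Y_t-Y_{t-1}\|_2\le2$, and
$$M_t-Y_t=\beta(M_{t-1}-Y_{t-1})-\beta(Y_t-Y_{t-1})+(1-\beta)N_t.$$
It follows that
$$\|M_t-E_t\|_2\le R:=\nu+\frac{1+\beta}{1-\beta}.$$

Set $\eta=\varepsilon/(8R)$ and $\Phi(X)=\sum_i\cosh(\eta\sigma_i(X))$. This function is convex with gradient $\eta G(X)$ (Lewis, 1995), where
$$G(X)=U\operatorname{diag}(\sinh(\eta\sigma(X)))V^\top=\sum_{m\ge0}\frac{\eta^{2m+1}}{(2m+1)!}X(X^\top X)^m.$$
Write $s=\sigma(M_t)$ and $k=k_t$. The LMO property gives
$$\langle G(M_t),A_t-O_t\rangle\le-\varepsilon\sum_{i\le k}\sinh(\eta s_i).$$

Telescope each monomial in $G(E_t)-G(M_t)$. Every resulting product has one factor of norm at most $R$. By Weyl's inequality, its other factors have $i$-th singular value at most $s_i+R$. Horn's inequality yields
$$S_k\big(\sigma(G(E_t)-G(M_t))\big)\le\eta R\sum_{i\le k}\cosh(\eta s_i+\eta R).$$
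We have $A_t,O_t\in\mathcal W_k$, and $\cosh(u+1/8)\le2(1+\sinh u)$ for $u\ge0$. Convexity now gives
$$\Phi(E_t)-\Phi(E_{t-1})\le\eta\langle G(E_t),A_t-O_t\rangle\le\frac{\eta\varepsilon}2\sum_{i\le k}\big(1-\sinh(\eta s_i)\big).$$

If $\Phi$ increases, the mean of $\sinh(\eta s_i)$ over $i\le k$ is below one, and hence so is its mean over $i\le q$. In that case,
$$\Phi(E_t)\le\sum_{i\le q}2\big(1+\sinh(\eta s_i)\big)\le4q.$$
Since $\Phi(E_0)=q$, the bound $\Phi(E_t)\le4q$ holds for all $t$. Thus $e^{\eta\|E_t\|_2}\le8q$. ∎
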